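# Polynomial-Time Network Inference without Separability Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-axis graphical models learn a graph on the rows and a graph on the columns of a data matrix from very few samples. They rely on a separability assumption: a formula, such as the Kronecker sum or the strong product, that builds every dependency from a few factor matrices. We show that no such formula is needed, even for polynomial-time inference. For well-conditioned Gaussian models with bounded-degree axis graphs and a minimum average edge strength, we recover the row, within-row and between-row graphs exactly, in polynomial time, from two samples. One sample suffices when all partial correlations are nonnegative, and is provably insufficient in general.

## 1 INTRODUCTION

A single-cell RNA-sequencing experiment yields a matrix of cells by genes, with dependencies along both axes. Two genes may interact inside a cell, or across a pair of neighbouring cells. Andrew et al. (2025) introduced the strong product model to tell these two kinds of interaction apart.

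Their model makes two assumptions. The first concerns the *graph*: two matrix entries interact directly only if their cells are equal or adjacent and their genes are equal or adjacent. The second concerns the *weights*: all interactions are generated by three factor matrices. The first expresses what it means to have a cell network and a gene network. The second is hard to defend, since it forces every pair of neighbouring cells to use the same signalling pathways in the same proportions.

In this paper, we keep the first assumption and drop the second. Every interaction then has its own weight, and the main obstacle is computational. To see a between-row gene edge, one must average over the right pairs of cells. To find those pairs, one may have to average over the right pairs of genes. We show how to break this circle in polynomial time.

## 2 BACKGROUND

A Gaussian graphical model for an $n\times p$ matrix takes $\operatorname{vec}[X]\sim\mathcal N(0,\Omega^{-1})$. Zeros of the precision matrix $\Omega$ encode conditional independence. Under sparsity alone, graph recovery needs a number of samples that grows like $\log(np)$ (Wang et al., 2010). Multi-axis methods do better by imposing the structures in Table 1.

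| Model | Precision matrix | Reference |
|---|---|---|
| Kronecker product | $\Psi_1\otimes\Psi_2$ | Zhou (2014) |
| Kronecker sum | $\Psi_1\oplus\Psi_2$ | Greenewald et al. (2019) |
| Product Laplacian | Laplacian of a weighted product graph | Shi and Mishne (2025) |
| Strong product | $\Psi_1\oplus\Psi_{2,w}+\Psi_1\otimes\Psi_{2,b}$ | Andrew et al. (2025) |
| This paper | Arbitrary weights on a strong product graph | |

Table 1: Assumptions on how the axes interact.

Varying weights have been studied when one axis is independent. Tran et al. (2017) use an average edge strength like ours, and need a number of samples per distribution exceeding three times the degree. Zhang et al. (2020) need fewer, but require the precision matrices to be random perturbations of a common one.

When both graphs are unknown, the problem contains the matching of two correlated Gaussian matrices (Section 5). Ding and Li (2022) gave the first polynomial-time matching algorithm at arbitrarily small constant correlation, for symmetric matrices. Huang et al. (2026) treat random geometric graphs. In both works the hidden object is a permutation. We borrow the central idea of Ding and Li: guess a constant number of correct pairs, then create features faster than their individual signal decays. We must make it work for two hidden graphs and an unknown covariance, with unknown signs and variances.

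## 3 OUR CONTRIBUTIONS

We define a strong product model with unrelated weights (Section 4.2) and give an algorithm for it (Sections 4.3–4.5). Our main result is that **it recovers all three graphs exactly, in polynomial time, from two samples, or from one if the partial correlations are nonnegative** (Theorem 1, Section 4.7). No incoherence or faithfulness condition is required, and one axis may be any fixed power of the other. The number of samples is optimal: in general, one sample cannot distinguish within-row dependence, between-row dependence and independence (Section 4.6).

## 4 METHODOLOGY

Sections 4.1–4.3 set up the model and the algorithm. Section 4.4 finds sparse sets of pairs that carry almost all of the covariance, and Section 4.5 turns them into the exact graphs. Sections 4.6 and 4.7 give the lower bound and the main theorem.

### 4.1 Notation

Let $N=\max(n,p)$ and $d=\min(n,p)$. Throughout, $N$ is large and
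$$d\ge\exp\big((\log\log N)^4\big).\tag{1}$$
"With high probability" means with probability $1-O(1/N)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product.

Two entries $a=(i,j)$ and $b=(i',j')$ determine a row pair $e=(i,i')$ and a column pair $f=(j,j')$. For a matrix indexed by entries, we write $\Sigma(e,f)=\Sigma_{ab}$. Thus $\Sigma(e,\cdot)$ and $\Sigma(\cdot,f)$ are blocks of $\Sigma$.

A *pattern* $E$ is a symmetric set of pairs containing the diagonal. We put $E[i]=\{i':(i,i')\in E\}$ and call $\max_i|E[i]|$ its degree. For a graph $G$, the pattern $G^R$ consists of the pairs at distance at most $R$. Statements about rows are also used with the axes exchanged.

We use three standard facts about a Gaussian vector with covariance at most $BI$ (Boucheron et al., 2013; Janson, 1997).

1. *Concentration.* An $L$-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2BL^2)}$.
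2. *Poincaré's inequality.* $\operatorname{Var}\Phi\le B\,\mathbb E|\nabla\Phi|^2$.
3. *Hypercontractivity.* A vector-valued polynomial $V$ of degree $k$ has $\|V\|_{L^q}\le q^{k/2}\|V\|_{L^2}$ for $q\ge2$.

### 4.2 The Non-Separable Strong Product Model

Every precision matrix defines three simple graphs.

- The *row graph* $G$ contains $e$ if $p^{-1}\sum_f\Omega(e,f)^2>0$.
- The *within-row graph* $H_w$ contains $f$ if $n^{-1}\sum_{i}\Omega((i,i),f)^2>0$.
- The *between-row graph* $H_b$ contains $f$ if $n^{-1}\sum_{i\ne i'}\Omega((i,i'),f)^2>0$.

We call these quantities the *strengths* of the edges, and put $H=H_w\cup H_b$. The graph of $\Omega$ is a subgraph of the strong product of $G$ and $H$.

The class $\mathcal P(\kappa,\Delta,\gamma)$ consists of all $\Omega$ such that $\kappa^{-1}I\preceq\Omega\preceq\kappa I$, the graphs $G$ and $H$ have degree at most $\Delta$, and every edge has strength at least $\gamma$. Constants depend only on $\kappa,\Delta,\gamma$ unless stated otherwise. We call $\Omega$ *attractive* if its off-diagonal entries are nonpositive, that is, if all partial correlations are nonnegative.

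Let $\Sigma=\Omega^{-1}$. For each row $i$,
$$\sum_{i',f}\Sigma((i,i'),f)^2\le\kappa^2p.\tag{2}$$
The truncated Neumann series $\Sigma_R=\kappa^{-1}\sum_{r=0}^R(I-\Omega/\kappa)^r$ is supported on $G^R\times H^R$, and
$$\|\Sigma_R\|\le\kappa,\qquad\|\Sigma-\Sigma_R\|\le\lambda_R:=\kappa(1-\kappa^{-2})^{R+1}.\tag{3}$$
The same series shows that $\Sigma$ is entrywise nonnegative when $\Omega$ is attractive.

Let $G_\eta=\{e:\sum_f\Sigma(e,f)^2\ge\eta p\}$. By (2), its degree is at most $\kappa^2/\eta$. Cancellation can hide an edge of $G$ from $G_\eta$, but its endpoints stay close.

**Lemma 1.** *There are constants $\eta>0$ and $k_0$ such that the endpoints of every edge of $G$ are within distance $k_0$ in $G_\eta$.*

*Proof.* Choose a polynomial $Q$, of degree $k_0$, within $\sqrt\gamma/4$ of $1/x$ on $[\kappa^{-1},\kappa]$. Choose $R$ so that $\|Q(A)-Q(A')\|\le\sqrt\gamma/8$ whenever $\|A\|,\|A'\|\le\kappa$ and $\|A-A'\|\le\lambda_R$.

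Given an edge $e=(i,i')$, let $\Pi$ project onto the entries whose rows are within distance $k_0R$ of $i$ in $G$. The $e$-blocks of $Q(\Sigma_R)$ and $Q(\Pi\Sigma_R\Pi)$ agree. Hence the $e$-blocks of $\Omega$ and $Q(\Pi\Sigma\Pi)$ differ by at most $\sqrt\gamma/2$ in operator norm, and the latter has Frobenius norm at least $\sqrt{\gamma p}/2$.

That block is a linear combination of boundedly many products of blocks of $\Sigma$, taken along walks from $i$ to $i'$ of length at most $k_0$. One product has Frobenius norm at least $c\sqrt p$. Its factors have operator norm at most $\kappa$, so each has Frobenius norm at least $c\kappa^{-k_0}\sqrt p$. ∎

### 4.3 Derivation of the Method

Dependencies of opposite signs cancel when averaged, so we first make them positive. Given independent samples $X,X'$, let $S=\sin X'$, entrywise. In the attractive one-sample case, let $S$ be the all-ones matrix. Put
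$$Y=X\circ S,\qquad Z=(\sin X)\circ S,\qquad \Gamma_{ab}=\mathbb E\,Y_aY_b,\qquad M_{ab}=\mathbb E\,Z_aZ_b.$$
Given $S$, the matrix $Y$ is Gaussian with covariance $\tilde\Sigma_{ab}=S_a\Sigma_{ab}S_b$. Both $\tilde\Sigma$ and $\Gamma=\mathbb E\tilde\Sigma$ have norm at most $\kappa$. The identity $\mathbb E\sin X_a\sin X_b=e^{-(\Sigma_{aa}+\Sigma_{bb})/2}\sinh\Sigma_{ab}$ gives, in both cases,
$$\Gamma_{ab}\ge c_0\Sigma_{ab}^2,\qquad c_0\Sigma_{ab}^2\le M_{ab}\le|\Sigma_{ab}|,\qquad c_0=e^{-2\kappa}.\tag{4}$$

Call a pair of patterns $(E,F)$ a *$\delta$-cover* if $\sum_{(e,f)\notin E\times F}\Sigma(e,f)^2\le\delta np$. To find one, assume $n\ge p$, transposing if necessary. We build two *features* $v^{\alpha,0},v^{\alpha,1}$ for each *label* $\alpha$, level by level.

- **Level 0.** The labels are $k=1,\dots,K_0$. Each has a *seed*, a row pair $e_k=(i_k^0,i_k^1)$. The feature $v^{k,\iota}$ is row $i_k^\iota$ of $Y$.
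- **Odd levels.** The labels are the sets $\alpha=\{k_1,\dots,k_4\}$ of four labels from the previous level, and $v^{\alpha,\iota}=p^{-1/2}Y(v^{k_1,\iota}\circ\dots\circ v^{k_4,\iota})$.
- **Even levels.** The labels are the pairs $\alpha=\{k,l\}$ of disjoint labels from the previous level, and $v^{\alpha,\iota}=n^{-1/2}Y^T(v^{k,\iota}\circ v^{l,\iota})$.

Level $t$ has $K_t$ labels, each with $m_t\in\{4,2\}$ *parents* if $t\ge1$. Its features have length $n_t\in\{n,p\}$. Put $\mu_t=m_1\cdots m_t$, and let $\ell$ be the first level with $\mu_\ell\ge\log\log n$. Then $\mu_{\ell+1}\le8\log\log n$. The parameters $K_0,\sigma_t,D$ are fixed in Section 4.4.

> **Algorithm 1**
>
> 1. For each of the $n^{2K_0}$ choices of seeds:
>    - Compute $\hat s_t=K_t^{-1}\sum_\alpha v^{\alpha,0}(v^{\alpha,1})^T$ for $t=\ell,\ell+1$. One matrix is indexed by rows, the other by columns.
>    - Join two distinct indices if $\hat s_t\ge\sigma_t/2$ in either order.
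>    - While some vertex has at least $D$ neighbours, isolate it and $D$ of them.
>    - Add the diagonals, and put the resulting pair of patterns in a list.
> 2. Apply the selection, screening, testing and correction steps of Section 4.5 to the list.

### 4.4 Amplification

In this section $n\ge p$, and constants may also depend on a fixed $\delta>0$.

**The core.** Choose $R$ with $\lambda_R^2\le\delta/3$. Put $D_0=(\Delta+1)^R$ and $\eta_0=\min(\delta/(6D_0),\kappa^{-2})$. Starting from $G^R$ and $H^R$, repeatedly delete any $e$ with $\sum_f\Sigma(e,f)^2<\eta_0p$ or any $f$ with $\sum_e\Sigma(e,f)^2<\eta_0n$, where the sums run over surviving pairs. Call the final sets $E_*,F_*$.

The diagonals survive, because $\Sigma_{aa}\ge1/\kappa$. By (3) and the choice of $\eta_0$,
$$\sum_{(e,f)\notin E_*\times F_*}\Sigma(e,f)^2\le\tfrac23\delta np.\tag{5}$$
Put $\eta_1=c_0\eta_0/2$ and $\epsilon_1=\eta_1/\kappa$. By (4),
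$$\sum_{e\in E_*}\Gamma(e,f)\ge2\eta_1n\qquad(f\in F_*).\tag{6}$$
Omitting any $\epsilon_1n$ terms leaves at least $\eta_1n$.

**The parameters.** Define
$$\sigma_0=\frac{\eta_1}{2D_0},\quad\sigma_t=\frac{\eta_1}{2}\sigma_{t-1}^{m_t},\qquad B_0=\kappa,\quad B_t=2\kappa B_{t-1}^{m_t}.$$
By induction, $B_t$ and $1/\sigma_t$ are at most $C_0^{\mu_t}$, where $C_0$ does not depend on $K_0$. For $K_0\ge48$ we have $K_t\ge K_{t-1}^{m_t}/48$, so $(K_0/48)^{\mu_t}\le K_t\le K_0^{\mu_t}$.

Let $t^-$ be the last even level before $t$, so that $\mu_{t^-}\ge\mu_t/8$. A sufficiently large constant $K_0$ then satisfies
$$\frac{D_0\kappa^2}{K_0\sigma_0^2}\le\frac{\epsilon_1}4,\qquad\frac{32\kappa B_{t-1}^{m_t}}{K_{t^-}}\le\frac{\sigma_t}2\ \ (t\ge1),\qquad B_t\sqrt{\frac{\log n}{K_t}}=o(\sigma_t)\ \ (t=\ell,\ell+1).\tag{7}$$
Set $D=\lceil32B_{\ell+1}^2/\sigma_{\ell+1}^2\rceil+1$. Both $D$ and the number of labels are polylogarithmic in $n$.

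**Ideal features.** The algorithm uses the same $Y$ for every label. We couple it to a process that uses a fresh copy each time. This is a resampling form of the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011).

Fix $S$ and the seeds, and write $Y=A\xi$ with $\xi$ standard Gaussian and $AA^T=\tilde\Sigma$. Order the labels level by level, and start with $\xi_1=\xi$. Compute the *ideal features* $g^{\alpha,\iota}$ by the rule for $v^{\alpha,\iota}$, using ideal parents and the matrix $Y_\alpha=A\xi_\alpha$.

Given the parents, $(g^{\alpha,0},g^{\alpha,1})$ is a linear map of $\xi_\alpha$. Let $P_\alpha$ project onto the row space of this map, which has dimension at most $2n$. With a new standard Gaussian $\zeta_\alpha$, set for the next label $\alpha^+$
$$\xi_{\alpha^+}=(I-P_\alpha)\xi_\alpha+P_\alpha\zeta_\alpha,\qquad W_\alpha=Y_\alpha-Y_{\alpha^+}=AP_\alpha(\xi_\alpha-\zeta_\alpha).$$
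By induction, $\xi_\alpha$ is standard Gaussian and independent of all earlier ideal features. Given those features, $W_\alpha$ is centred Gaussian with
$$\|\operatorname{Cov}W_\alpha\|\le2\kappa,\qquad\operatorname{tr}\operatorname{Cov}W_\alpha\le4\kappa n.\tag{8}$$

Let $\mathcal F_t$ be generated by the ideal features up to level $t$, with $\mathcal F_{-1}$ trivial. Given $\mathcal F_{t-1}$, the feature pairs of level $t$ are independent centred Gaussians. If $\phi^{\alpha,\iota}$ denotes the entrywise product of the ideal parents, the conditional covariance of $g^{\alpha,\iota}$ has norm at most $\kappa|\phi^{\alpha,\iota}|^2/n_{t-1}$.

Write $V\lesssim a$ if, for every constant $c$, there is a constant $C$ with
$$\|V\|_{L^{c\log n}}\le a\exp\big(C(\log\log n)^2\big),$$
uniformly over labels and coordinates. This relation is preserved by products of boundedly many terms, sums of polylogarithmically many, maxima of polynomially many, and conditional expectations. By Markov's inequality, it gives a bound of the same form with high probability. The exponential factor is $p^{o(1)}$ by (1).

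Induction with Hölder's inequality gives $\|g_i^{\alpha,\iota}\|_{L^q}\le(\kappa q\mu_t)^{\mu_t-1/2}$ at level $t$, for $q\ge2$. Hence $\|g^{\alpha,\iota}\|_\infty\lesssim1$, and all the conditional covariances have norm $\lesssim1$.

**Lemma 2.** *With high probability, $S$ has the following properties.*

*(a) For all $x,y\in[-1,1]^n$, we have $\sum_f\big(n^{-1}x^T(\tilde\Sigma-\Gamma)(\cdot,f)\,y\big)^2\le C$. With the axes exchanged, the bound is $Cn/p$.*

*(b) There are seeds such that $K_0^{-1}\sum_k\tilde\Sigma(e_k,f)\ge\sigma_0$ for all but $\epsilon_1p$ pairs $f\in F_*$, and rows $i_k^0,i_k^1$ of $W_l$ have expected squared norm at most $C$ for all $l<k\le K_0$.*

*Proof.* (a) Only the two-sample case needs proof. Let $V_x$ be the $np\times p$ matrix whose $j$th column has $x_iS_{ij}$ at each position $(i,j)$ and zeros elsewhere. Then $\|V_x\|\le\sqrt n$. The matrix $\Phi=V_x^T\Sigma V_y$ has entries $x^T\tilde\Sigma(\cdot,f)y$, and is $2\kappa\sqrt n$-Lipschitz in $X'$ for the Frobenius norm. Poincaré's inequality gives
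$$\mathbb E\|\Phi-\mathbb E\Phi\|_F^2\le2\kappa\,\mathbb E\big(\|\Sigma V_x\|_F^2+\|\Sigma V_y\|_F^2\big)\le Cnp.$$
So $\|\Phi-\mathbb E\Phi\|_F\le Cn$ except with probability $e^{-3n}$. Take a union bound over sign vectors $x,y$, and extend to the cube by convexity. With the axes exchanged, the Lipschitz constant is $2\kappa\sqrt p$ and the bound is $C\sqrt{np}$.

(b) The sum $\sum_{e\in E_*}\tilde\Sigma(e,f)$ is $O(\sqrt n)$-Lipschitz in $X'$. By (6), with high probability it is at least $\eta_1n$ for every $f\in F_*$.

Draw the seeds independently and uniformly from $E_*$, where $n\le|E_*|\le D_0n$. Each $\tilde\Sigma(e_k,f)$ has mean at least $2\sigma_0$ and absolute value at most $\kappa$. By Chebyshev's inequality and (7), the expected number of exceptional $f$ is at most $\epsilon_1p/4$.

The covariance of $W_l$ depends on no seed but $e_l$, and $\mathbb P(i_k^\iota=i)\le D_0/n$. By (8), each of the stated row variances has mean at most $4\kappa D_0$. Markov's inequality gives seeds with both properties. ∎

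**Lemma 3 (Reuse).** *For such $S$ and seeds, with high probability every feature of every level $t\le\ell+1$ satisfies $|v^{\alpha,\iota}-g^{\alpha,\iota}|^2\le n_t\,p^{-1+o(1)}$.*

The proof is in the supplementary material. It uses nothing about the covariance beyond its operator norm.

**Proposition 1.** *Step 1 of Algorithm 1 takes polynomial time, and with high probability its list contains a $\delta$-cover.*

*Proof.* There are $n^{2K_0}$ runs, each with polylogarithmically many features. Consider the run with the seeds of Lemma 2. Define
$$w^\alpha=\mathbb E\big[g^{\alpha,0}(g^{\alpha,1})^T\mid\mathcal F_{t-1}\big],\qquad s_t=K_t^{-1}\sum_\alpha w^\alpha.$$
We claim that, with high probability, the following hold at every level.

1. Each ideal feature has conditional covariance at most $B_tI$. In particular, $\|w^\alpha\|\le B_t$.
2. We have $s_t\ge\sigma_t$ on the core ($E_*$ or $F_*$), with at most $\epsilon_1p$ exceptions for $t=0$ and $o(n_t)$ exceptions for $t\ge1$.

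Level 0 follows from Lemma 2(b). We give the induction step for even $t$, with $m=m_t$. Exchanging the axes gives the odd step.

Given $\mathcal F_{t-2}$, the quantities $|\phi^{\alpha,\iota}|^2/n$ and $(\phi^{\alpha,0})^T\Gamma(\cdot,f)\phi^{\alpha,1}/n$ are Gaussian polynomials of degree $2m$, with gradients of norm $\lesssim p^{-1/2}$. By Poincaré's inequality and hypercontractivity, they differ from their conditional means by $\lesssim p^{-1/2}$. The first mean is at most $B_{t-1}^m$, which proves claim 1. By independence of the parents, the second mean is
$$\frac1n\sum_e\Gamma(e,f)\prod_{k\in\alpha}w^k(e).\tag{9}$$

Now $w^\alpha(f)=(\phi^{\alpha,0})^T\tilde\Sigma(\cdot,f)\phi^{\alpha,1}/n$. By Lemma 2(a), replacing $\tilde\Sigma$ with $\Gamma$ causes a total squared error $\lesssim n_t/p$ over all $f$. Therefore $s_t(f)$ is within $\sigma_t/2$ of the average of (9) over $\alpha$, except for $o(n_t)$ pairs $f$.

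For any $m$ parents, repeated or not, (9) is at most $\kappa B_{t-1}^m$ in absolute value. This follows from $|w^k(e)|\le B_{t-1}$ and $\|w^k\|_F^2\le nB_{t-1}^2$. The randomly ordered parents of a uniform label are within total variation distance $16/K_{t^-}$ of $m$ independent uniform labels. Thus, outside the exceptions, (7) gives
$$s_t(f)\ge\frac1n\sum_e\Gamma(e,f)\,s_{t-1}(e)^m-\sigma_t.$$
Every term of the sum is nonnegative, because $m$ is even. For $f\in F_*$, (6) and the induction hypothesis bound the right side below by $\eta_1\sigma_{t-1}^m-\sigma_t=\sigma_t$. This proves claim 2.

Let $t\in\{\ell,\ell+1\}$. By Bernstein's inequality, conditional independence and (7), every entry of $K_t^{-1}\sum_\alpha g^{\alpha,0}(g^{\alpha,1})^T-s_t$ is $o(\sigma_t)$ with high probability. Call an index *accurate* if all level-$t$ features are within $p^{-1/4}$ of their ideal values there. By Lemma 3, at most $n_tp^{-1/2+o(1)}$ indices are inaccurate. On pairs of accurate indices, $|\hat s_t-s_t|\le\sigma_t/4$.

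Every accurate, non-exceptional, off-diagonal core pair is therefore joined. Since $\|s_t\|\le B_t$, an accurate index has fewer than $D$ accurate neighbours. Each pruning step thus isolates a new inaccurate index, so only $o(n_t)$ indices are isolated in total. The patterns miss $o(n)$ pairs of $E_*$ and $o(p)$ pairs of $F_*$. By (2) and (5), they form a $\delta$-cover. ∎

### 4.5 From a Cover to the Graphs

The list depends on the data, so we need a bound that holds for all patterns at once.

**Lemma 4.** *For each pair of patterns $(E,F)$ of degree at most $D$, let $\Phi_{E,F}$ be a matrix indexed by $E\times F$. Suppose its $(e,f)$ entry is an $L$-Lipschitz function of the data at the positions $E[i]\times F[j]$. With high probability, for all $(E,F)$,*
$$\|\Phi_{E,F}-\mathbb E\Phi_{E,F}\|\le CLD^{5/2}\sqrt{N\log N}.$$

*Proof.* Each position affects at most $D^4$ entries. So $x^T\Phi_{E,F}\,y$ is $LD^2$-Lipschitz for unit vectors $x,y$. Apply concentration and a union bound over the at most $N^{D(n+p)}$ pairs of patterns and $9^{D(n+p)}$ pairs of points in $1/4$-nets. ∎

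For polylogarithmic $D$ and constant $L$, this bound is $d^{-1/2+o(1)}\sqrt{np}$.

**Proposition 2.** *There are a constant $\delta>0$ and a polynomial-time procedure with the following property. With high probability, it returns $(G,H_w,H_b)$ from every polynomial-size list of pairs of patterns that contains a $\delta$-cover and has degrees at most a given polylogarithmic $D$.*

*Proof.* We choose a small constant $\epsilon$, and then $\delta$, after all the other constants. The implicit constants below depend on neither.

**Selection.** Regard $M(e,f)$ as an $n^2\times p^2$ matrix, following Van Loan and Pitsianis (1993). By (2) and (4), $\|M\|_F\le\kappa\sqrt{np}$. Let $\hat M_{E,F}$ have entries $Z_aZ_b$ on $E\times F$ and zeros elsewhere. Let $M_{E,F}$ be the same restriction of $M$.

Write $\|A\|_4=(\operatorname{tr}[(AA^T)^2])^{1/4}$, so that $\|A\|\le\|A\|_4\le(\|A\|\|A\|_F)^{1/2}$. Since $|Z_a|\le1$, Lemma 4 gives $\|\hat M_{E,F}-M_{E,F}\|_4=o(\sqrt{np})$ uniformly.

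Select the member $(E_0,F_0)$ of the list that maximizes $\|\hat M_{E,F}\|_4$, and call its matrix $\hat M$. Comparison with the cover gives
$$\|M_{E_0,F_0}\|_4\ge\|M\|_4-(\sqrt\delta+o(1))\sqrt{np}.$$
Expanding the trace shows that $\|\cdot\|_4^4$ is superadditive on entrywise nonnegative matrices. Hence
$$\|M-M_{E_0,F_0}\|^4\le\|M\|_4^4-\|M_{E_0,F_0}\|_4^4\le4\kappa^3(\sqrt\delta+o(1))(np)^2.$$
For small enough $\delta$, it follows that $\|\hat M-M\|\le\epsilon^2\sqrt{np}$.

**Screening.** Discard the singular values of $\hat M$ below $\epsilon\sqrt{np}$. The result is $\tilde M=\hat M\Pi$, where $\Pi$ is a projection of rank at most $4\kappa^2/\epsilon^2$. Thus
$$\|\tilde M-M\|\le2\epsilon\sqrt{np},\qquad\|\tilde M-M\Pi\|_F\le2\kappa\epsilon\sqrt{np}.\tag{10}$$

Take $\eta,k_0$ from Lemma 1 and $R$ with $\lambda_R^2\le\eta/2$. Let $u$ be the indicator of $H^R$, scaled to unit length. By (3) and (4), $(Mu)_e\ge2\theta_1\sqrt p$ for all $e\in G_\eta$, where $\theta_1=c_0\eta(\Delta+1)^{-R/2}/4$.

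Keep $e=(i,i')$ if
$$|\tilde M(e,\cdot)|\ge\theta_1\sqrt p\qquad\text{and}\qquad\sum_{i''}|\tilde M((i,i''),\cdot)|^2\le4\kappa^2p.$$
Join $i$ and $i'$ if both orders are kept. This graph has degree at most $4\kappa^2/\theta_1^2$. By (10), the first condition fails for $O(\epsilon n)$ pairs of $G_\eta$. By (2), (4) and (10), the second fails for $O(\epsilon n)$ rows.

Let $E_1$ consist of the pairs within distance $k_0$ in this graph. Since $G_\eta$ has bounded degree, Lemma 1 gives $E_1[i]\supseteq G^1[i]$ for all but $O(\epsilon n)$ rows. Construct $F_1$ for the columns in the same way. Both degrees are at most a constant $D_1\ge2\Delta+2$ that does not depend on $\epsilon$.

**Testing.** Let $U$ be a set of at most $D_1^2$ entries containing $a\ne b$. For $0<h\le1$, define
$$\tau_{a,b,U}(X)=h^{-2-|U|/2}X_aX_b\exp\big(-|X_U|^2/(2h)\big).$$
A Gaussian integral gives
$$\mathbb E\tau_{a,b,U}=h^{-1}\det(hI+\Sigma_U)^{-1/2}\big[(I+h\Sigma_U^{-1})^{-1}\big]_{ab}=-\det(hI+\Sigma_U)^{-1/2}\big((\Sigma_U^{-1})_{ab}+r\big),$$
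where $|r|\le\kappa^2h$. If $U\supseteq G^1[i]\times H^1[j]$, the Schur complement formula gives $(\Sigma_U^{-1})_{ab}=\Omega_{ab}$.

Let $\hat\tau=\tau(X)\tau(X')$ in the two-sample case, and $\hat\tau=\tau(X)$ in the attractive case. For such $U$, there is a constant $C_1$, independent of $h$, with
$$\mathbb E\hat\tau\ge\Omega_{ab}^2/C_1-C_1h,\qquad\text{and}\qquad|\mathbb E\hat\tau|\le C_1h\ \text{ if }\Omega_{ab}=0.\tag{11}$$
Put $\theta=\gamma/(2C_1)$, and fix $h$ with $C_1D_1h\le\theta/4$. Then $\hat\tau$ has constant bounds on its size and Lipschitz constant.

For $i\ne i'$ and a set $J\ni i,i'$ of at most $D_1$ rows, define
$$T(e,J,F)=\frac1p\sum_{f\in F}\hat\tau_{a,b,\,J\times F[j]}.$$
Suppose that $J\supseteq G^1[i]$, that $F$ has degree at most $D_1$, and that $F[j]\supseteq H^1[j]$ for all but $O(\epsilon p)$ columns. Then (11) gives
$$\mathbb ET\ge\tfrac74\theta-O(\epsilon)\ \text{ if }e\in G,\qquad\mathbb ET\le\tfrac14\theta+O(\epsilon)\ \text{ otherwise}.\tag{12}$$

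By Lemma 4, all but $o(n)$ of the statistics $T(e,E_1[i],F_1)$, $e\in E_1$, are within $\theta/4$ of their means for fixed patterns. Retain the pairs whose statistic is at least $\theta$ in both orders. Isolate every vertex left with more than $\Delta$ neighbours, and add the diagonal. The resulting pattern $E_2$ has $E_2[i]=G^1[i]$ for all but $O(\epsilon n)$ rows. Construct $F_2$ likewise.

**Correction.** We remove the remaining errors with a neighbourhood search in the style of Bresler et al. (2013). Declare $e=(i,i')$ an edge if
$$\min_{|J|\le\Delta}\ \max_{|J'|\le\Delta}\ T\big(e,\{i,i'\}\cup J\cup J',F_2\big)\ge\theta.$$
Replacing $F_2$ with $H^1$ changes every statistic by $O(\epsilon)$. After this replacement there are polynomially many fixed statistics, each $O(p^{-1/2})$-Lipschitz. With high probability, all are within $\theta/4$ of their means.

If $e\in G$, take $J'$ to be the neighbourhood of $i$, whatever $J$ is. If $e\notin G$, take $J$ to be that neighbourhood. By (12), every decision is correct when $\epsilon$ is small. This recovers $G$, and in the same way $H$.

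Finally, for each $f\in H$, compute $n^{-1}\sum_e\hat\tau_{a,b,\,G^1[i]\times H^1[j]}$ twice: over diagonal $e$, and over ordered edges $e$ of $G$. By (11) and concentration, with high probability the first sum exceeds $\theta$ exactly when $f\in H_w$, and the second exactly when $f\in H_b$. ∎

### 4.6 Identifiability

**Proposition 3.** *Let $\kappa\ge2$, $\Delta\ge1$ and $\gamma\le10^{-3}$. For every estimator of $(H_w,H_b)$ from one sample, there is a model in $\mathcal P(\kappa,\Delta,\gamma)$ on which it succeeds with probability at most $1/3+o(1)$.*

This holds regardless of running time. With one sample, correlations of varying sign can be imitated exactly by varying variances.

*Proof.* Define the quadratic forms
$$q_{ab}^\varphi(x)=(x_a^2-x_b^2)\cos\varphi+2x_ax_b\sin\varphi,\qquad\bar q_{ab}^{\,\varphi}(x)=(x_a^2+x_b^2)\cos\varphi.$$
For fixed $x$ and a uniform angle $\varphi$, they have the same law.

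Tile the matrix with independent $2\times2$ blocks, making any leftover entries independent standard normals. In a block, let $a=(1,1)$, $b=(1,2)$ and $c=(2,2)$. Draw independent uniform angles $\varphi,\varphi'$ for each block. Consider three priors, under which the block covariances have the quadratic forms
$$|x|^2+\tfrac14\big(q_{ab}^\varphi+\bar q_{ac}^{\,\varphi'}\big),\qquad|x|^2+\tfrac14\big(\bar q_{ab}^{\,\varphi}+q_{ac}^{\varphi'}\big),\qquad|x|^2+\tfrac14\big(\bar q_{ab}^{\,\varphi}+\bar q_{ac}^{\,\varphi'}\big).$$
The characteristic function $\mathbb E\exp(-x^T\Sigma x/2)$ is the same under all three, so $X$ has the same law. Yet the first has only within-row column edges, the second has only between-row column edges, and the third has none.

All covariance eigenvalues lie in $[1/2,3/2]$, and all degrees are at most one. The off-diagonal precision entry of a block has size at least $|\sin\varphi|/9$ under the first prior and $|\sin\varphi'|/9$ under the second. By Hoeffding's inequality, all strengths are at least $1/972$, except with probability $Ne^{-d/24}$. Each prior therefore lies in the class with probability $1-o(1)$, while the three average success probabilities sum to at most one. ∎

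### 4.7 Exact Recovery in Polynomial Time

**Theorem 1.** *Fix $\kappa\ge1$, $\Delta\ge1$ and $\gamma>0$. There is a constant $C$ such that Algorithm 1 runs in time $O(N^C)$, in real arithmetic, and satisfies the following whenever (1) holds. For every $\Omega\in\mathcal P(\kappa,\Delta,\gamma)$, it returns $(G,H_w,H_b)$ with probability at least $1-C/N$ from*

1. *two independent samples, or*
2. *one sample, if $\Omega$ is attractive.*

*Proof.* Take $\delta$ from Proposition 2. By Proposition 1, the list contains a $\delta$-cover with high probability. Proposition 2 holds simultaneously for all such lists, so it applies to one computed from the same data. ∎

## 5 EXAMPLES

**Separable models.** For a strong product model in our class with at least one row edge, $G$ and $H_b$ are the graphs of $\Psi_1$ and $\Psi_{2,b}$. The graph $H_w$ is the union over $i$ of the graphs of $\Psi_{2,w}+(\Psi_1)_{ii}\Psi_{2,b}$, which are the actual within-row dependencies. The same algorithm handles any sum of Kronecker products in the class, without knowing the formula.

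**Uninformative Gram matrices.** Let $\Omega=I-\rho A_1\otimes A_2$, where $0<\rho<1$ and $A_1,A_2$ are adjacency matrices of perfect matchings. Then $\Sigma=(I+\rho A_1\otimes A_2)/(1-\rho^2)$. Both $\mathbb EXX^T$ and $\mathbb EX^TX$ are multiples of the identity, whatever the matchings. Theorem 1 recovers both matchings from one sample.

**Matrix matching.** Let $X_1$ be a standard Gaussian matrix, and $X_2$ a positively correlated copy with unknown row and column permutations. Use them as the diagonal blocks of $X$, and fill the other blocks with independent noise. This model is attractive, and $G,H$ encode the permutations. The rectangular analogue of the theorem of Ding and Li is therefore an instance of Theorem 1 with $\Delta=1$.

## 6 CONCLUSION

Within-row and between-row dependencies can be separated in polynomial time without any formula linking the weights. The cost of dropping the formula is one additional sample, and attractive models need no additional sample.

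The algorithm is not yet practical. Its exponent is large, and it takes $\kappa,\Delta,\gamma$ as inputs. It remains open how small the exponent can be, and how far the result extends to growing degrees.

---

# Supplementary Material

## A THREE GAUSSIAN ESTIMATES

**Lemma 5.** *Let $m\le4$ and $s\le2$. Let $g^1,\dots,g^{ms}$ be independent centred vectors with covariances at most $BI$, each an affine function of a Gaussian vector $\omega$. Split them into $s$ groups of size $m$, with entrywise products $\phi^1,\dots,\phi^s$. If the entries of a tensor $V$ are polynomials in $\omega$ of degree less than $m$, then*
$$\mathbb E\langle V,\phi^1\otimes\dots\otimes\phi^s\rangle^2\le CB^{ms}\,\mathbb E\|V\|_F^2.$$

*Proof.* Write $\omega$ as a linear function of the $g^r$ plus an independent Gaussian $\omega'$. Given $\omega'$, take the Hoeffding decomposition $V=\sum_JV_J$, where $V_J$ depends only on $\omega'$ and $(g^r)_{r\in J}$. The terms are orthogonal polynomials of degree less than $m$, and they vanish for $|J|\ge m$.

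For each remaining $J$, choose one vector outside $J$ from each group, and integrate over these vectors first. This bounds the second moment of the $J$-term by $B^s\sum_x\mathbb E[V_{J,x}^2\pi_x^2]$. Here $x$ runs over tensor coordinates, and $\pi_x$ is the product of the other $(m-1)s$ factors. Cauchy–Schwarz and hypercontractivity bound this by $CB^{ms}\mathbb E\|V_J\|_F^2$. There are boundedly many $J$. ∎

**Lemma 6.** *Let $W,U,V$ be centred, jointly Gaussian matrices with $n$ rows and $r_1,r_2,r_3$ columns respectively, each with covariance at most $BI$. Their rows satisfy*
$$\mathbb E\Big\|\sum_iW_i\otimes U_i\otimes V_i\Big\|_F^2\le C\big(B^2r_2r_3\,\mathbb E\|W\|_F^2+B^3nr_1\min(r_2,r_3)\big).$$

*Proof.* Take columns $w,u,v$, with covariances $C_w,C_u,C_v$. By Wick's formula, $\sum_iw_iu_iv_i$ is the sum of a third-chaos term and three linear terms. The third-chaos term has variance at most $6\langle C_w,C_u\circ C_v\rangle\le6B^2\mathbb E|w|^2$.

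The linear terms $\sum_i\operatorname{Cov}(w_i,u_i)v_i$ and $\sum_i\operatorname{Cov}(w_i,v_i)u_i$ each have variance at most $B^2\mathbb E|w|^2$. The last has variance at most $B\sum_i\operatorname{Cov}(u_i,v_i)^2$. Sum over the columns, using $\|\operatorname{Cov}(U_i,V_i)\|_F^2\le B^2\min(r_2,r_3)$. ∎

**Lemma 7.** *Given $S$, with high probability $\|Y\|\le C\sqrt n$ and, for all $z\in\mathbb R^p$,*
$$\|Y^T\operatorname{diag}(Yz)\,Y\|\le C(\log n)^3\sqrt{np}\,\big(|z|+\|Yz\|_\infty\big).$$

*Proof.* The first bound follows from a net argument. For the second, let a bar denote coordinatewise clipping to $[-\log n,\log n]$. For $x,y,z$ in the unit ball, put
$$\Phi(x,y,z)=\sum_i(\overline{Yx})_i(\overline{Yy})_i(\overline{Yz})_i,\qquad r(x)=|Yx-\overline{Yx}|.$$
As a function of $Y$, $\Phi$ is odd, hence centred, and is $3\sqrt n(\log n)^2$-Lipschitz. The function $r(x)$ is $1$-Lipschitz with mean at most one. Concentration over $n^{-3}$-nets, together with $\|Y\|\le C\sqrt n$, gives uniformly
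$$|\Phi|\le C(\log n)^3\sqrt{np},\qquad r\le C\sqrt{p\log n}.$$
If also $\|Yz\|_\infty\le1$, then $x^TY^T\operatorname{diag}(Yz)Yy$ differs from $\Phi$ by at most $r(x)|Yy|+r(y)|Yx|$. Rescaling $z$ completes the proof. ∎

## B PROOF OF LEMMA 3

We omit the index $\iota$. Let $\omega$ collect $\xi$ and all the $\zeta_\alpha$. The ideal features are adaptively chosen linear measurements of $\omega$, so $\omega$ is Gaussian given $\mathcal F_{t-1}$. Under that conditioning, every $Y_\beta$, $W_\beta$ and $g^\beta$ of level at most $t$ is linear in $\omega$. We convert conditional second moments into $\lesssim$ bounds by conditional hypercontractivity.

### B.1 One Multiplication

By (8), $\|W_\beta\|_F\lesssim\sqrt n$, and each row of $W_\beta$ has norm $\lesssim\sqrt p$. Let $\alpha$ have level $t\ge1$, and let $\beta<\alpha$. We claim that
$$|W_\beta\phi^\alpha|\lesssim\sqrt n,\quad\|W_\beta\phi^\alpha\|_\infty\lesssim\sqrt p\quad(t\text{ odd}),\qquad|W_\beta^T\phi^\alpha|\lesssim\sqrt n\quad(t\text{ even}).\tag{13}$$

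If $\beta$ belongs to an earlier level, condition on $\mathcal F_{t-2}$. Then apply Lemma 5, with $s=1$, to each row or column of $W_\beta$.

If $\beta$ has level $t$, some parent $k$ of $\alpha$ is not a parent of $\beta$. The law of $W_\beta$ given $\mathcal F_{t-1}$ depends only on the parents of $\beta$. So, given $\mathcal F_{t-2}$, the vector $g^k$ is independent of $W_\beta$ and the other parents of $\alpha$ taken together. Integrating over $g^k$ first gives (13).

By telescoping, (13) also holds with $W_\beta$ replaced by $Y_\beta-Y_\alpha$. In particular, every label $k$ of odd level satisfies
$$|p^{-1/2}Y\phi^k-g^k|\lesssim\sqrt{n/p},\qquad\|p^{-1/2}Y\phi^k\|_\infty\lesssim1.\tag{14}$$

### B.2 Two Multiplications

Let $\alpha=\{k,l\}$ have even level $t\ge2$. We claim that
$$\big|n^{-1/2}p^{-1}Y^T(Y\phi^k\circ Y\phi^l)-g^\alpha\big|\lesssim1.\tag{15}$$
Let $Y_*$ be the matrix of the first label of level $t-1$. We make three replacements.

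*Replacing $Y$ with $Y_*$.* Put $\mathcal T(Y)=\sum_iY_i^{\otimes3}$, where the sum runs over rows. Contracting this tensor with $\phi^k\otimes\phi^l$ gives $Y^T(Y\phi^k\circ Y\phi^l)$.

Each difference $\mathcal T(Y_\beta)-\mathcal T(Y_{\beta^+})$ is a sum of three terms with one factor $W_\beta$. Given the features before $\beta$, Lemma 6 and (8) bound its Frobenius norm by $\lesssim p\sqrt n$. Hence $\|\mathcal T(Y)-\mathcal T(Y_*)\|_F\lesssim p\sqrt n$.

Given $\mathcal F_{t-3}$, this difference is cubic in $\omega$, while $\phi^k$ and $\phi^l$ are products over disjoint groups of four independent Gaussians. Apply Lemma 5 with $m=4$ and $s=2$ to each output coordinate. The contraction has norm $\lesssim p\sqrt n$, so this replacement changes the vector in (15) by $\lesssim1$.

*Replacing $x^k=p^{-1/2}Y_*\phi^k$ with $g^k$, and $x^l$ with $g^l$.* Given $\mathcal F_{t-2}$, the variables $Y_*,x^k,x^l,g^k,g^l$ are centred and jointly Gaussian, with covariances of norm $\lesssim1$. By (13), $|x^k-g^k|^2\lesssim n/p$. Lemma 6 with $(W,U,V)=(x^k-g^k,Y_*,x^l)$ gives
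$$\big|Y_*^T\big((x^k-g^k)\circ x^l\big)\big|^2\lesssim p\cdot\frac np+n.$$
The same holds for $Y_*^T(g^k\circ(x^l-g^l))$. After division by $\sqrt n$, both vectors have norm $\lesssim1$.

*Replacing the remaining $Y_*$ with $Y_\alpha$.* We are left with $n^{-1/2}Y_*^T\phi^\alpha$, which differs from $g^\alpha$ by $\lesssim1$, by (13). This proves (15).

### B.3 Propagation of Errors

Lemma 2(b) gives $|v^k-g^k|\lesssim1$ at level 0. Take $\Lambda=\exp(C(\log\log n)^2)$ with $C$ large. With high probability, all of the following hold with the factor $\Lambda$: the level-0 bound, the bounds $\|g^\alpha\|_\infty\le\Lambda$ and $\max_i|Y_i|\le\Lambda\sqrt p$, the bounds (14) and (15), and Lemma 7. The rest of the argument is deterministic.

Suppose every error $|v-g|$ at some even level is at most $\chi\ge\Lambda$. For a label $k$ of the next level, let $\psi^k$ be the product of its actual parents. Then
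$$|\psi^k-\phi^k|\le4(2\chi)^3\chi\le\chi^5.$$
By (14) and the bound on $\|Y\|$, the errors at this odd level are at most $\chi^7\sqrt{n/p}$.

By (14) and the bound on the rows of $Y$, both $z=\psi^k/\sqrt p$ and $z=\phi^k/\sqrt p$ satisfy $|z|+\|Yz\|_\infty\le\chi^7$. At the following even level,
$$v^{\{k,l\}}=n^{-1/2}p^{-1}Y^T(Y\psi^k\circ Y\psi^l).$$
By Lemma 7, replacing $\psi^k$ with $\phi^k$ changes this vector by at most $\Lambda\chi^{12}$, and so does then replacing $\psi^l$ with $\phi^l$. With (15), the new error is at most $2\Lambda\chi^{12}+\Lambda\le\chi^{14}$.

At an even level $t$ we may therefore take $\chi=\Lambda^{14^{t/2}}$. Since $\mu_t=8^{t/2}\le8\log\log n$ and $14\le8^{1.3}$,
$$\log\chi=O\big((\log\log n)^{3.3}\big)=o(\log p),$$
by (1). The squared errors are thus $p^{o(1)}$ at even levels and $np^{-1+o(1)}$ at odd levels, as required. ∎
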